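\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\with}{\mathbin{\&}}
\newcommand{\para}{\mathbin{\rotatebox[origin=c]{180}{\&}}}
\newcommand{\lollo}{\mathrel{\circ\!-}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\nf}{\mathit{nf}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\LOone}{LO$_{\one}$}

\title{The Limits of Complete Abstraction\\ for Propositional LO Programs}
\author{Claude}
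\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzano, Delzanno and Martelli showed that Disjunctive Logic Programming (DLP)
is a complete abstraction of the linear logic language LO on programs that
encode Petri nets, and left the general case open. We determine how far this
result can be improved. We fix $n$ propositional atoms, allow arbitrary
multiplicities in clauses, and characterize the closure operators on
upward-closed sets that are fixpoint complete for all programs. An abstraction
that is complete for nets with one transition turns out to be complete for all
of LO. In particular, DLP is. We then prove a dichotomy. Either a complete
abstract domain consists of translates of disjunctive interpretations, as every
finite one does, or it has a \emph{rank} $k\geq 2$ and simulates the concrete
semantics on $k$ atoms step by step. In the second case its worst-case number
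of fixpoint iterations equals that of the concrete semantics on $k$ atoms, up
to a constant shift in the multiplicities and an additive term $n-k$. For
multiplicities at most $h$ and large fixed $k$, this number grows as
$h^{2^{\Theta(k)}}$. With the constant $\one$, the passage from nets to general
programs fails, and no finite complete abstraction extends DLP.
\end{abstract}

\section{Introduction}

Linear logic programming languages treat atoms as resources, so that the number
of copies of an atom in a goal affects its provability. One of the simplest
such languages is LO \citep{AP91}. Its clauses rewrite multisets, as the
transitions of a Petri net do, and its additive conjunction $\with$ splits a
proof into branches that must all succeed. \citet{BDM02} gave propositional LO
an effective bottom-up semantics. They also studied the abstraction $\alpha$
that forgets multiplicities, which turns this semantics into that of
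Disjunctive Logic Programming (DLP). They proved that $\alpha$ is
\emph{complete} for programs without $\with$: the abstract least fixpoint is the
abstraction of the concrete one. For programs with $\with$ they withdrew an
earlier counterexample and left the question open.

Their result can be improved in two directions. One may enlarge the class of
programs, or one may look for a more precise abstraction that is still complete
and still inexpensive. The second direction matters for verification, because
$\alpha$ cannot distinguish one token from many. It cannot express, for
instance, that a protocol starts with a single lock.

In this paper we find the limit in both directions. We fix a signature of $n$
atoms and consider \emph{all} abstractions, that is, all closure operators on
the lattice of upward-closed sets of multisets. No finiteness or computability
is assumed. We call an abstraction complete if it is complete for every LO
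program over the signature, with no bound on the multiplicities in clauses. Our
results are the following.

\begin{itemize}
\item[-] \emph{Conjunction never affects completeness.} Complete abstractions
are characterized by one closure property of their domains, and this property
is already forced by Petri nets with one transition
(Theorem~\ref{thm:char}). The open question is the special case of $\alpha$,
and its answer is positive.

\item[-] \emph{Among finite domains, DLP is optimal up to translation.} There is
a strictly increasing sequence $\alpha=\alpha_0,\alpha_1,\ldots$ of finite
complete domains, whose elements are translates of disjunctive interpretations.
Every finite complete domain is contained in one of them
(Theorem~\ref{thm:finite}). If no atom occurs in all the provable multisets of
a program, no finite complete abstraction is more precise than DLP on that
program.

\item[-] \emph{Going further costs as much as exact evaluation.} A complete
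abstraction with an element that is not such a translate has a rank $k$ with
$2\leq k\leq n$, and all these ranks occur. Let $L_\rho(h)$ be the worst-case
number of iterations of the best abstract operator for $\rho$ on programs with
multiplicities at most $h$. Let $L_k(h)$ be the corresponding number for the
concrete operator on $k$ atoms, with empty multisets allowed in clauses. Then
\[
L_k(h-h_0)\ \leq\ L_\rho(h)\ \leq\ L_k(h)+n-k
\]
for all $h>h_0$, where $h_0$ depends only on $\rho$
(Theorem~\ref{thm:cost}). Thus Lipton's lower bound applies to every complete
abstraction, with the rank in place of the dimension.
\end{itemize}

For a Turing-complete language, only the trivial abstractions are complete for
all programs \citep{GLR15}. LO has many nontrivial ones, and we know of no
earlier description of them, or of their analogues for Petri net coverability.

\paragraph{Plan of the paper.}
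Sections~\ref{sec:prelim} and~\ref{sec:lo} fix the notation and recall LO and
its abstractions. Section~\ref{sec:char} contains the characterization. In
Section~\ref{sec:hier} we construct complete refinements of DLP, and in
Sections~\ref{sec:finite} and~\ref{sec:cost} we prove the limits on precision
and cost. Section~\ref{sec:petri} applies them to Petri nets, and
Section~\ref{sec:one} treats the constant $\one$. Related works and open
questions are discussed in Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

Let $\Sigma$ be a set of $n\geq1$ atoms. A \emph{fact} is a multiset over
$\Sigma$, which we view as a vector in $\Nat^\Sigma$. Sums, minima and the
order $\leq$ are taken componentwise. The empty fact is $\eps$, and an atom also
denotes the corresponding unit vector. The restriction of $x$ to
$X\subseteq\Sigma$ is $x|_X$. An \emph{interpretation} is an upward-closed set
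of facts, and $\up S$ is the upward closure of $S$. By Dickson's Lemma, an
interpretation has finitely many minimal elements, and increasing chains of
interpretations stabilize.

An \emph{extended fact} is a vector $w\in(\Nat\cup\{\omega\})^\Sigma$, where
$\omega\pm m=\omega$ for $m\in\Nat$. We write
\[
\fin(w)=\{a\in\Sigma\mid w(a)\neq\omega\},\qquad
\dn w=\{x\in\Nat^\Sigma\mid x\leq w\}.
\]
The \emph{truncation} $w^{(N)}$ is the fact obtained by replacing every $\omega$
with $N$. We say that $w$ \emph{avoids} an interpretation $I$ if
$\dn w\cap I=\emptyset$. Equivalently, no truncation of $w$ belongs to $I$.

\begin{definition}[Corner]
A \emph{corner} of an interpretation $I$ is an extended fact that is maximal
among those avoiding $I$.
\end{definition}

Corners give the usual ideal decomposition of the complement of $I$
\citep[see][]{LS21}. We need two standard properties.

\begin{lemma}\label{lem:corner}
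For every interpretation $I$,
\begin{enumerate}
\item[i)] every extended fact that avoids $I$ lies below a corner of $I$;
\item[ii)] if $u$ is a corner of $I$ and $N$ is large enough, then
$u^{(N)}\notin I$, and $u^{(N)}+a\in I$ for all $a\in\fin(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i)$, raise the entries one after the other, each as far as possible while
still avoiding $I$. A largest value exists, since $\omega$ is possible whenever
all finite values are. The result is maximal. For $ii)$, if $a\in\fin(u)$ then
$u+a>u$, so some element of $I$ lies below $u+a$. It lies below $u^{(N)}+a$ for
all large $N$.
\end{proof}

\section{The Language LO and its Abstractions}
\label{sec:lo}

A propositional LO program is a finite set of clauses
$a_1\para\cdots\para a_m\lollo G$, where $m\geq1$ and the goal $G$ is built from
atoms and $\top$ by means of $\para$ and $\with$. We associate a finite set of
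nonempty facts with each goal:
\[
\begin{array}{ll}
\nf(\top)=\emptyset, & \nf(G\with G')=\nf(G)\cup\nf(G'),\\[2pt]
\nf(a)=\{a\}, & \nf(G\para G')=\{B+B'\mid B\in\nf(G),\ B'\in\nf(G')\}.
\end{array}
\]
We write a clause as $H\lollo B_1\with\cdots\with B_r$, where $H$ is the
multiset of head atoms and $\nf(G)=\{B_1,\ldots,B_r\}$. It is a \emph{unit
clause} if $r=0$. In this notation the fixpoint operator of \citet{BDM02} is
\[
T_P(I)=\{H+z\mid (H\lollo B_1\with\cdots\with B_r)\in P,\ z\in\Nat^\Sigma,\
B_i+z\in I\text{ for all }i\}.
\]
They prove that $F(P)=\lfp(T_P)$ is the set of facts provable from $P$. Their
symbolic operator computes $T_P$ on finite bases of interpretations. We call
$I$ a \emph{model} of $P$ if $T_P(I)\subseteq I$, so that $F(P)$ is the least
model.

The \emph{weight} of $P$ is the largest entry of any $H$ or $B_i$ in its
clauses. We call $P$ a \emph{Petri program} if $r\leq1$ in every clause. In that
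case the clauses with $r=1$ are the transitions of a net, and $F(P)$ is the set
of markings from which the head of a unit clause can be covered. A
\emph{generalized program} is one in which $H$ and the $B_i$ may be empty. Such
programs arise when atoms are deleted, and the same formula defines their
operator. They will be used only to measure the cost of concrete evaluation.

\begin{lemma}\label{lem:avoid}
An extended fact $w$ avoids $T_P(I)$ if and only if, for every clause
$H\lollo B_1\with\cdots\with B_r$ of $P$ with $H\leq w$, some $w-H+B_i$ avoids
$I$.
\end{lemma}
\begin{proof}
If $H+z\leq w$ and $B_i+z\in I$ for all $i$, then no $w-H+B_i$ avoids $I$.
Conversely, suppose that $H\leq w$ and no $w-H+B_i$ avoids $I$. A sufficiently
large truncation $z$ of $w-H$ then satisfies $B_i+z\in I$ for all $i$, and
$H+z\leq w$.
\end{proof}

Following \citet{CC79}, an \emph{abstraction} is a monotone, idempotent and
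extensive map $\rho$ on interpretations. Its \emph{domain} is its set of
fixpoints, which is closed under arbitrary intersections. We write $I\in\rho$
for $\rho(I)=I$, and we call $\rho$ \emph{finite} if its domain is finite. We say
that $\rho$ \emph{refines} $\eta$ if its domain contains that of $\eta$, or
equivalently if $\rho(I)\subseteq\eta(I)$ for all $I$.

\begin{definition}[Completeness]
An abstraction $\rho$ is \emph{complete for $P$} if
$\lfp(\rho\circ T_P)=\rho(F(P))$. It is \emph{complete} if it is complete for
every LO program over $\Sigma$.
\end{definition}

The next criterion is well known, and holds on any complete lattice
\citep[cf.][Lemma 3.7]{Ran20}.

\begin{lemma}\label{lem:model}
$\rho$ is complete for $P$ if and only if $\rho(F(P))$ is a model of $P$.
\end{lemma}
\begin{proof}
The interpretation $\lfp(\rho\circ T_P)$ is the least model of $P$ in the domain
of $\rho$. Every such model contains $F(P)$, and hence $\rho(F(P))$.
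\end{proof}

The DLP abstraction replaces every multiset with its underlying set. On
upward-closed sets it is the map
\[
\alpha(I)=\{x\mid p\cdot x\in I\text{ for some integer }p\geq1\}.
\]
Its fixpoints are the \emph{disjunctive} interpretations, those whose minimal
elements have all entries at most $1$.

\section{A Characterization of Complete Abstractions}
\label{sec:char}

We will show that completeness amounts to the possibility of erasing certain
sets $\dn w$ from an element of the domain without leaving the domain.

\begin{definition}[Erasure property]
An extended fact $w$ is \emph{admissible} for an extended fact $u$ if
$\fin(w)\subseteq\fin(u)$ and one of the following holds:
\begin{itemize}
\item[-] $w(a)<u(a)$ for some $a\in\fin(w)$;
\item[-] $w(a)=u(a)$ for all $a\in\fin(w)$.
\end{itemize}
An abstraction $\rho$ has the \emph{erasure property} if
$I\setminus\dn w\in\rho$ whenever $I\in\rho$, $u\neq\eps$ is a corner of $I$, and
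$w$ is admissible for $u$.
\end{definition}

\begin{theorem}[Characterization]\label{thm:char}
For every abstraction $\rho$ the following are equivalent:
\begin{enumerate}
\item[i)] $\rho$ is complete for all LO programs over $\Sigma$;
\item[ii)] $\rho$ is complete for all Petri programs over $\Sigma$ with exactly
one non-unit clause;
\item[iii)] $\rho$ has the erasure property.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly $i)$ implies $ii)$.

\smallskip\noindent
$ii)\Rightarrow iii)$. Let $I\in\rho$, let $u\neq\eps$ be a corner of $I$, let $w$
be admissible for $u$, and put $J=I\setminus\dn w$. Since $\rho(J)\subseteq I$, it
suffices to show that no truncation $y$ of $w$ belongs to $\rho(J)$. As $u$
avoids $I$, we have $\eps\notin I$, so we may assume $y\neq\eps$. Choose
$x=u^{(N)}$ as in Lemma~\ref{lem:corner}~$ii)$, with $N\geq1$. Then $x\neq\eps$,
so $x\lollo y$ is an LO clause.

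We claim that $J$ is a model of this clause. Suppose that $y+z\in J$. Then
$y+z\not\leq w$. Since $y$ agrees with $w$ on $\fin(w)$, there is
$a\in\fin(w)\subseteq\fin(u)$ with $z(a)\geq1$. Hence $x+z\in I$. It remains to
check that $x+z\not\leq w$.
\begin{itemize}
\item[-] If $w(b)<u(b)$ for some $b\in\fin(w)$, then $x(b)=u(b)>w(b)$.
\item[-] If $w$ agrees with $u$ on $\fin(w)$, then $(x+z)(a)>u(a)=w(a)$.
\end{itemize}
This proves the claim.

Let $P$ consist of $x\lollo y$ and of one unit clause for each minimal element
of $J$. Then $J$ is a model of $P$ and is contained in every model, so
$F(P)=J$. By Lemma~\ref{lem:model}, $\rho(J)$ is a model of $P$. If $y$ belonged to
$\rho(J)$, we would get $x\in\rho(J)\subseteq I$, contrary to the choice of $x$.

\smallskip\noindent
$iii)\Rightarrow i)$. Let $P$ be an LO program, $F=F(P)$ and $I=\rho(F)$. By
Lemmas~\ref{lem:corner}~$i)$ and~\ref{lem:model}, it suffices to show that every
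corner $u$ of $I$ avoids $T_P(I)$. To apply Lemma~\ref{lem:avoid}, take a clause
$H\lollo B_1\with\cdots\with B_r$ with $H\leq u$. In particular $u\neq\eps$. We
first observe that
\begin{equation}\label{eq:star}
\text{if $w$ is admissible for $u$ and avoids $F$, then $w$ avoids $I$.}
\end{equation}
Indeed, $F\subseteq I\setminus\dn w\in\rho$, and therefore
$I=\rho(F)\subseteq I\setminus\dn w$.

Since $u$ avoids $F$, there is a corner $v\geq u$ of $F$. Let $u'$ agree with $u$
on $\fin(v)$ and be $\omega$ elsewhere. Then $u\leq u'\leq v$, and $u'$ is
admissible for $u$. By \eqref{eq:star}, $u'$ avoids $I$, so $u'=u$ by maximality.
Thus $\fin(u)=\fin(v)$.

Now $v$ avoids $F=T_P(F)$ and $H\leq v$, so some $v-H+B_i$ avoids $F$. By
maximality of $v$, the vector $B_i-H$ is either negative at some atom of
$\fin(v)$ or zero on all of $\fin(v)$. As $\fin(u)=\fin(v)$, this says that
$w=u-H+B_i$ is admissible for $u$. Moreover $w\leq v-H+B_i$, so $w$ avoids $F$. By
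\eqref{eq:star}, $w$ avoids $I$, as required.
\end{proof}

\citet{BDM02} proved that $\alpha$ is complete for Petri programs, so the
theorem answers their question. Section~\ref{sec:hier} gives a second proof that
does not use their result.

\begin{corollary}\label{cor:dlp}
The DLP abstraction is complete for every propositional LO program, with
arbitrary nesting of $\para$ and $\with$ in goals.
\end{corollary}

\section{A Hierarchy of Refinements of DLP}
\label{sec:hier}

We now construct complete abstractions that keep two kinds of additional
information. The first is the part common to all facts of an interpretation.
The second is the exact behavior of at most $k$ atoms when all the others are
in unlimited supply.

The \emph{offset} of $I$ is the vector $g_I$ with
$g_I(a)=\min\{x(a)\mid x\in I\}$, where $\min\emptyset=\omega$. Note that
$g_I(a)>m$ if and only if $I$ is avoided by the extended fact that is $m$ at $a$
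and $\omega$ elsewhere. We call $w$ \emph{flat} for $I$ if $w(a)\leq g_I(a)$ for
all $a\in\fin(w)$. A corner with at most one finite entry is always flat.

\begin{definition}[The abstractions $\alpha_c$ and $\sigma_k$]
Let $0\leq k\leq n$ and $c\in\Nat\cup\{\omega\}$. Let $W_{k,c}(I)$ be the set of
extended facts $w$ that avoid $I$ and satisfy
\[
|\fin(w)|\leq k\qquad\text{or}\qquad
w(a)\leq\min(c,g_I(a))\ \text{ for all }a\in\fin(w).
\]
We define
\[
\sigma_{k,c}(I)=\Nat^\Sigma\setminus\bigcup_{w\in W_{k,c}(I)}\dn w,
\qquad \alpha_c=\sigma_{0,c},\qquad \sigma_k=\sigma_{k,\omega}.
\]
\end{definition}

\begin{proposition}\label{prop:sigma}
The map $\sigma_{k,c}$ is a complete abstraction. Its domain consists of the
interpretations $I$ all of whose corners belong to $W_{k,c}(I)$.
\end{proposition}
\begin{proof}
We omit the subscripts.

\emph{Closure.} The map $\sigma$ is extensive. It is monotone because
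$I\subseteq J$ implies $W(J)\subseteq W(I)$. If $m<\min(c,g_I(a))$, the extended
fact that is $m$ at $a$ and $\omega$ elsewhere belongs to $W(I)$. Hence
$g_{\sigma(I)}(a)\geq\min(c,g_I(a))$ for every $a$. It follows that
$W(I)\subseteq W(\sigma(I))$, so $\sigma$ is idempotent.

\emph{Domain.} If all corners of $I$ are in $W(I)$, then $\sigma(I)=I$ by
Lemma~\ref{lem:corner}~$i)$. Conversely, let $\sigma(I)=I$, let $u$ be a corner,
and take $x=u^{(N)}$ as in Lemma~\ref{lem:corner}~$ii)$. There is $w\in W(I)$ with
$x\leq w$. For $a\in\fin(u)$ we have $x+a\not\leq w$, so $w(a)=u(a)$. Thus every
finite entry of $u$ is also an entry of $w$, and $u\in W(I)$.

\emph{Completeness.} We verify the erasure property. Let $I\in\sigma$, let $w$ be
admissible for a corner $u$ of $I$, and put $J=I\setminus\dn w$. We know that
$u\in W(I)$ and $\sigma(J)\subseteq I$. If $|\fin(u)|\leq k$, or if $w$ agrees with
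$u$ on $\fin(w)$, then $w\in W(J)$, and so $\sigma(J)=J$. Otherwise
$w(a)<u(a)\leq g_I(a)$ for some $a$. Then $w$ avoids $I$, and $J=I$.
\end{proof}

The domain of $\alpha_c$ has a simple description.

\begin{lemma}\label{lem:translate}
The domain of $\alpha_c$ consists of the translates $g+J=\{g+x\mid x\in J\}$,
where $J$ is disjunctive and $g$ is a fact with entries at most $c$.
\end{lemma}
\begin{proof}
The empty interpretation belongs to both families. Let
$\emptyset\neq I\in\alpha_c$, and put $g(a)=\min(c,g_I(a))$ and
$J=\{x\mid g+x\in I\}$. Then $I=g+J$. If $x\notin J$, then $g+x\leq u$ for a corner
$u$ of $I$. Since $u\leq g$ on $\fin(u)$, the fact $x$ vanishes on $\fin(u)$. Hence
$g+p\cdot x\leq u$ for all $p$, and $x\notin\alpha(J)$. So $J$ is disjunctive.

Conversely, let $I=g+J$ be as in the statement, let $u$ be a corner of $I$, and
let $a\in\fin(u)$. There is a minimal element $x$ of $J$ with $g+x\leq u+a$. As
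$x(a)\leq1$, the inequality $u(a)>g(a)$ would give $g+x\leq u$, which is
impossible. Hence $u(a)\leq g(a)\leq\min(c,g_I(a))$, and
Proposition~\ref{prop:sigma} applies.
\end{proof}

Thus $\alpha_0=\alpha$, which proves Corollary~\ref{cor:dlp} again. For finite
$c$ the abstraction $\alpha_c$ is finite, and $\up\{(c+2)a\}$ belongs to
$\alpha_{c+1}$ but not to $\alpha_c$. Moreover $\sigma_1=\alpha_\omega$, and
$\sigma_n$ is the identity.

\begin{example}
Let $\Sigma=\{a,b\}$, and let $P$ consist of $a\para a\lollo\top$ and
$a\para b\para b\lollo a\para a$. Then $F(P)=\up\{2a,\,a+2b\}$ and
$\alpha(F(P))=\up\{a\}$. The maximal elements of $W_{0,1}(F(P))$ are $(0,\omega)$
and $(1,0)$, so $\alpha_1(F(P))=a+\up\{a,b\}$. Unlike DLP, the abstraction
$\alpha_1$ detects that the goal $a$ is not provable.
\end{example}

The abstractions $\sigma_k$ provide a scale on which every abstraction can be
placed.

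\begin{definition}[Rank]
The \emph{rank} of an abstraction $\rho$ is the least $k\geq1$ such that
$\sigma_k$ refines $\rho$.
\end{definition}

By Lemma~\ref{lem:translate}, the rank is $1$ exactly when all elements of the
domain are translates of disjunctive interpretations. Otherwise, by
Proposition~\ref{prop:sigma}, it is the largest value of $|\fin(u)|$ for a
non-flat corner $u$ of an element of the domain.

\begin{example}\label{ex:Iu}
Let $u$ have $k\geq2$ finite entries, not all zero, and let
$I_u=\Nat^\Sigma\setminus\dn u$. The only corner of $I_u$ is $u$. For every atom
$a$, the set $I_u$ contains a multiple of an atom in $\fin(u)\setminus\{a\}$. Its
offset is therefore $\eps$, and $u$ is not flat. So any abstraction whose domain
contains $I_u$ has rank at least $k$. In particular, $\sigma_k$ has rank exactly
$k$.
\end{example}

\section{Optimality of DLP among Finite Domains}
\label{sec:finite}

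Our lower bounds rest on the next lemma. It shows that one non-flat corner
forces a complete domain to contain a copy of every interpretation over the
atoms on which that corner is finite. Given a fact $e$ and an interpretation
$K\subseteq\Nat^X$, where $X\subseteq\Sigma$, we say that an interpretation
$\Phi$ \emph{encodes $K$ at $e$} if
\[
e+z\in\Phi\iff z|_X\in K\qquad\text{for all }z\in\Nat^\Sigma.
\]

\begin{lemma}[Encoding]\label{lem:encode}
Let $\rho$ be complete, let $u$ be a non-flat corner of some $I\in\rho$, and let
$X=\fin(u)$. There is a fact $e\neq\eps$ such that every interpretation
$K\subseteq\Nat^X$ is encoded at $e$ by some $\Phi\in\rho$.
\end{lemma}
\begin{proof}
We use the erasure property twice. The first erasure creates corners with
arbitrarily large entries, and the second uses them to remove the complement
of $K$.

Since $u$ is not flat, there are $f\in I$ and $a\in X$ with $f(a)<u(a)$. In
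particular $u\neq\eps$. Since $f\not\leq u$, there is $b\in X$ with $f(b)>u(b)$,
and $b\neq a$. Below, $N$ ranges over the integers greater than all entries of
$f$. Let $w_N$ be $f(a)$ at $a$, $N$ on $X\setminus\{a\}$, and $\omega$ outside $X$.
It is admissible for $u$, so by Theorem~\ref{thm:char}
\[
I_N=I\setminus\dn w_N\in\rho.
\]
The extended fact $w_N$ avoids $I_N$, and $f\leq w_N$. Any extended fact strictly
above $w_N$ has a truncation that is above $f$ and not below $w_N$, and this
truncation belongs to $I_N$. Hence $w_N$ is a corner of $I_N$. It is not $\eps$,
because $w_N(b)=N$.

Put $e=f+a$. For $y\in\Nat^X\setminus K$, let $v_y$ be $e|_X+y$ on $X$ and
$\omega$ outside $X$. If $N>v_y(b)$, then $v_y$ is admissible for $w_N$, and so
$I_N\setminus\dn v_y\in\rho$. The domain is closed under intersections, so it
contains
\[
\Phi=\bigcap_N I_N\ \cap\
\bigcap_{y\notin K}\ \bigcap_{N>v_y(b)}\bigl(I_N\setminus\dn v_y\bigr).
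\]
Every fact $e+z$ is above $f$ and exceeds $f(a)$ at $a$, so it belongs to all the
$I_N$. Consequently $e+z\in\Phi$ if and only if there is no $y\notin K$ with
$z|_X\leq y$. As $K$ is upward closed, this means that $z|_X\in K$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:finite}
Every finite complete abstraction $\rho$ is refined by $\alpha_c$ for some
$c\in\Nat$. Furthermore, if no atom occurs in all facts of $F(P)$, then
$\alpha(F(P))\subseteq\rho(F(P))$.
\end{theorem}
\begin{proof}
If the rank were at least $2$, Lemma~\ref{lem:encode} would give infinitely many
elements of the domain, since different interpretations $K$ have different
encodings. So the domain consists of finitely many translates of disjunctive
interpretations, and the first claim follows from Lemma~\ref{lem:translate}. If
$g_I=\eps$, then $W_{0,c}(I)=W_{0,0}(I)$, so
$\alpha(I)=\alpha_c(I)\subseteq\rho(I)$.
\end{proof}

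\begin{example}
A natural attempt to refine DLP is to count up to a threshold $m\geq2$, by
reducing all larger multiplicities to $m$. If $n\geq2$, this finite abstraction
is never complete, because its domain contains $\up\{2a,b\}$, which has a
non-flat corner. For $m=2$ a witness is the program
\[
a\para a\lollo\top,\qquad a\para b\lollo\top,\qquad
b\para b\para b\lollo\top,\qquad a\lollo b\para b.
\]
Its semantics is $\up\{2a,\,a+b,\,3b\}$. The abstraction of this set contains $2b$
but not $a$, so it is not a model of the last clause.
\end{example}

\section{The Cost of Abstract Bottom-up Evaluation}
\label{sec:cost}

The bottom-up evaluation of $P$ in $\rho$ is the increasing chain
\[
A_0=\rho(\emptyset),\qquad A_{t+1}=\rho(T_P(A_t)).
\]
Its \emph{length} is the least $t$ with $A_t=A_{t+1}$. For this $t$ we have
$A_t=\lfp(\rho\circ T_P)$.

\begin{definition}[Worst-case length]
For $h\geq1$, $L_\rho(h)$ is the largest length of the evaluation in $\rho$ of an
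LO program over $\Sigma$ of weight at most $h$. Similarly, $L_k(h)$ is the
largest length of the concrete evaluation $(T_Q^t(\emptyset))_{t\geq0}$ of a
generalized program $Q$ over $k$ atoms of weight at most $h$.
\end{definition}

Adding unused atoms shows that $L_k(h)$ is nondecreasing in $k$. Generalized
programs make little difference here: adding one fixed atom to every head and
every conjunct gives an LO program with the same evaluation length and weight
at most $h+1$.

\begin{theorem}[Cost of completeness]\label{thm:cost}
Let $\rho$ be a complete abstraction of rank $k$.
\begin{enumerate}
\item[i)] If $k\geq2$, there is $h_0$, depending only on $\rho$, such that
$L_\rho(h+h_0)\geq L_k(h)$ for all $h\geq1$.
\item[ii)] $L_\rho(h)\leq L_k(h)+n-k$ for all $h\geq1$.
\end{enumerate}
Both statements remain true if $L_\rho$ and $L_k$ are restricted to programs with
at most one conjunct in each clause.
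\end{theorem}
\begin{proof}
$i)$ Some element of the domain has a non-flat corner with $k$ finite entries.
Take $X$ and $e$ from Lemma~\ref{lem:encode}, and let $h_0$ be the largest entry
of $e$. All encodings below are at $e$. The least interpretation that encodes $K$
is
\[
E(K)=\{e+z\mid z|_X\in K\}.
\]
If $\Phi\in\rho$ encodes $K$, then $E(K)\subseteq\rho(E(K))\subseteq\Phi$. Hence
$\rho(E(K))$ encodes $K$, for every $K$.

Let $Q$ be a generalized program over $X$ of weight at most $h$. Replace each
clause $H\lollo B_1\with\cdots\with B_r$ with
\[
e+H\ \lollo\ (e+B_1)\with\cdots\with(e+B_r).
\]
The result is an LO program $P$ of weight at most $h+h_0$. If $I$ encodes $K$,
then $T_P(I)=E(T_Q(K))$ by the definition of $T_P$. Since
$A_0=\rho(E(\emptyset))$, induction shows that $A_t$ encodes $T_Q^t(\emptyset)$ for
all $t$. So the evaluation of $P$ in $\rho$ cannot stabilize before the concrete
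evaluation of $Q$ does.

\smallskip\noindent
$ii)$ Let $P$ have weight at most $h$. Put $L=L_k(h)$, $F=F(P)$ and
$M=\sigma_k(F)$, and let $(S_t)$ be the evaluation of $P$ in $\sigma_k$. Since
$\sigma_k$ is complete, $T_P^t(\emptyset)\subseteq S_t\subseteq M$ for all $t$.

For $X\subseteq\Sigma$, let $P|_X$ be the generalized program obtained by
deleting the atoms outside $X$. By Lemma~\ref{lem:avoid} and induction on $t$, an
extended fact $w$ with $\fin(w)=X$ avoids $T_P^t(\emptyset)$ if and only if
$w|_X\notin T_{P|_X}^t(\emptyset)$. Therefore, if $|\fin(w)|\leq k$ and $w$ avoids
$T_P^L(\emptyset)$, then $w$ avoids $F$, and hence $M$. It follows that, for
$t\geq L$, the sets $S_t$ and $M$ are avoided by the same extended facts with at
most $k$ finite entries. As $k\geq1$, they also have the same offset, say $g$.

We prove the following claim by induction on $j=k,\ldots,n$.
\begin{quote}
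If $t\geq L+j-k$, $|\fin(w)|\leq j$, and $w$ avoids $S_t$, then $w$ avoids
$S_{t+1}$.
\end{quote}
The case $j=k$ has just been shown. Let $j>k$, so that $t-1\geq L$. After raising
$w$ we may assume that it is a corner of $S_t$, and by the inductive hypothesis
that $|\fin(w)|=j$. By Proposition~\ref{prop:sigma}, $w\leq g$ on $\fin(w)$. If the
inequality is strict at some atom, then $w$ avoids $M$ and we are done. So assume
that $w=g$ on $\fin(w)$.

Take a clause $H\lollo B_1\with\cdots\with B_r$ with $H\leq w$. Since $w$ avoids
$T_P(S_{t-1})\subseteq S_t$, some $w'=w-H+B_i$ avoids $S_{t-1}$. Let $v\geq w'$ be
a corner of $S_{t-1}$. Then $\fin(v)\subseteq\fin(w)$, and there are two cases.
\begin{itemize}
\item[-] If the inclusion is proper, $v$ avoids $S_t$ by the inductive
hypothesis for $j-1$ and $t-1$.
\item[-] If $\fin(v)=\fin(w)$, then $v\leq g$ on this set by
Proposition~\ref{prop:sigma}. So $v\leq w$, and $v$ avoids $S_t$.
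\end{itemize}
In both cases $w'$ avoids $S_t$. By Lemma~\ref{lem:avoid}, $w$ avoids $T_P(S_t)$.
It is also flat for $T_P(S_t)$, since $T_P(S_t)\subseteq M$. Thus
$w\in W_{k,\omega}(T_P(S_t))$, and $w$ avoids $S_{t+1}$. This proves the claim.

For $j=n$ and $t=L+n-k$, the claim gives $S_{t+1}=S_t$, and so $F\subseteq S_t$.
Since $\sigma_k$ refines $\rho$, we have $S_t\subseteq A_t$ by induction on $t$.
Since $\rho$ is complete, $A_t\subseteq\rho(F)$. As $A_t\in\rho$, we conclude that
$A_t=\rho(F)$, which is the least fixpoint.

Neither proof increases the number of conjuncts in a clause, which gives the
last assertion.
\end{proof}

In part $i)$ the final value $\rho(F(P))$ encodes $F(Q)$. Hence any method that
decides membership in the abstract semantics, iterative or not, also decides
concrete provability over $k$ atoms.

To make the bounds explicit we use the following result of \citet{Lip76}, in
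the form recalled by \citet{KMSSW23}. There are constants $\delta>0$ and $d_0$
such that, for each $d\geq d_0$ and infinitely many $s$, some positive instance of
coverability for $d$-dimensional vector addition systems with states has unary
size at most $s$ and no covering run shorter than $s^{2^{\delta d}}$.

\begin{corollary}\label{cor:explicit}
There are absolute constants $\gamma>0$ and $k_0$ with the following property.
For every fixed complete abstraction $\rho$ of rank $k$, we have
$L_\rho(h)=O(h^{2^k-1})$. If $k\geq k_0$, then $L_\rho(h)\geq h^{2^{\gamma k}}$ for
infinitely many $h$, already on Petri programs.
\end{corollary}
\begin{proof}
For the lower bound, take $d=k-2$. Represent the $i$-th of $q$ control states by
the multiplicities $(i,q-i)$ of two further atoms. Transitions become clauses
with one conjunct, and the target becomes a unit clause. The resulting program
$Q$ has weight at most $s$, and a configuration belongs to $T_Q^t(\emptyset)$
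exactly when it covers the target in fewer than $t$ steps. Now apply
Theorem~\ref{thm:cost}~$i)$, with $\gamma=\delta/2$ and $k_0=\max(d_0+2,5)$.

For the upper bound we repeat the counting argument of \citet{KMSSW23}. Write
$\ell_j=L_j(h)$, so that $\ell_0=1$, and let $Q$ be a generalized program over $k$
atoms of weight at most $h$. If $x\in F(Q)$, then $x|_X\in F(Q|_X)$ for every $X$.
Conversely, if $x|_X\in T_{Q|_X}^t(\emptyset)$ and all entries of $x$ outside $X$
are at least $ht$, then $x\in T_Q^t(\emptyset)$. This follows by induction on $t$,
since a clause lowers an entry by at most $h$.

Suppose that $x$ first appears at a stage later than $\ell_{k-1}$. For
$0\leq j<k$, take as $X$ the positions of its $j$ smallest entries. By the
preceding remarks, its $(j+1)$-th smallest entry is less than $h\ell_j$. Each
stage up to stabilization adds a new fact, so
\[
\ell_k\leq\ell_{k-1}+k!\prod_{j=0}^{k-1}h\ell_j .
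\]
By induction $\ell_k=O(h^{2^k-1})$, and Theorem~\ref{thm:cost}~$ii)$ applies.
\end{proof}

\section{An Application: Safety Properties of Petri Nets}
\label{sec:petri}

\citet{BDM02} suggest using the DLP semantics to verify safety properties of
nets. Let the unit clauses of a Petri program $P$ describe the bad markings, and
let an extended fact $u$ describe the initial ones, with $\omega$ standing for
arbitrarily many tokens. The net is safe if and only if $u$ avoids $F(P)$. We say
that $\rho$ \emph{decides} $u$ if, for Petri programs $P$, this property depends
only on $\rho(F(P))$. The DLP abstraction decides $u$ when all entries of $u$ are
$0$ or $\omega$. A single entry equal to $1$ changes the situation.

\begin{proposition}
Let $u$ have $k\geq2$ finite entries, not all zero. The least rank of a complete
abstraction that decides $u$ is exactly $k$.
\end{proposition}
\begin{proof}
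The abstraction $\sigma_k$ decides $u$, because $u$ avoids $I$ if and only if it
avoids $\sigma_k(I)$. Conversely, suppose that $\rho$ decides $u$. Take $I_u$ from
Example~\ref{ex:Iu}, and let $J=\rho(I_u)\setminus\{\eps\}$. Both sets are
semantics of programs made of unit clauses, and $\rho(J)=\rho(I_u)$ because
$I_u\subseteq J\subseteq\rho(I_u)$. Hence $u$ avoids $J$, that is, $J=I_u$. Some
nonempty fact lies below $u$, so $\rho(I_u)\neq\Nat^\Sigma$ and
$\eps\notin\rho(I_u)$. Thus $I_u\in\rho$, and the rank is at least $k$.
\end{proof}

For example, consider nets with $n\geq3$ places that start with arbitrarily many
idle processes, one lock, and no other tokens. A complete abstraction that
decides this one initial condition has rank at least $n-1$. By
Theorem~\ref{thm:cost}, it needs as many iterations in the worst case as exact
backward analysis on $n-1$ places, up to the shift $h_0$.

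The same cost arises if one tries to repair the failure of \emph{full}
completeness that \citet{BDM02} observed for $\alpha$.

\begin{proposition}
Let $n\geq3$. Suppose that $\rho$ refines $\alpha$ and that
$\rho\circ T_P\circ\rho=\rho\circ T_P$ for all Petri programs $P$. Then $\rho$ is
complete and has rank at least $n-1$.
\end{proposition}
\begin{proof}
The equation gives $T_P(\rho(F(P)))\subseteq\rho(F(P))$ for Petri programs, so
$\rho$ is complete by Theorem~\ref{thm:char}. Let $u$ be $\omega$ at one atom $b$
and $1$ elsewhere, let $y=u^{(1)}$, and let $P$ be the clause $b\lollo y$. The set
$J$ of facts that contain an atom other than $b$ is disjunctive, so $J\in\rho$.
Since $T_P(I_u)\subseteq J$, the equation gives $T_P(\rho(I_u))\subseteq J$. No
multiple of $b$ is in $J$, so no fact $y+m\cdot b$ is in $\rho(I_u)$. Hence
$I_u\in\rho$, and Example~\ref{ex:Iu} applies.
\end{proof}

\section{Complete Abstractions for \LOone}
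\label{sec:one}

The language \LOone{} of \citet{BDM02} adds clauses $H\lollo\one$, each of which
contributes the single fact $H$ to $T_P(I)$. The semantics need not be upward
closed, so in this section abstractions are closure operators on arbitrary sets
of facts. Lemma~\ref{lem:model} still holds. The positive results above do not
extend to this language.

\begin{proposition}\mbox{}
\begin{enumerate}
\item[i)] For $n\geq2$, downward closure is complete for all \LOone{} programs
without $\with$, but not for all \LOone{} programs.
\item[ii)] If $\rho$ is finite and complete for all \LOone{} programs, then every
infinite element of its domain contains all nonempty facts.
\end{enumerate}
\end{proposition}
\begin{proof}
$i)$ Let $P$ be a program without $\with$, and let $D$ be the downward closure of
$F(P)$. The consequences of clauses with body $\top$ or $\one$ lie in $F(P)$.
Consider a clause $H\lollo B$ and a fact $B+z\in D$. Then $B+z+z'\in F(P)$ for some
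$z'$, so $H+z+z'\in F(P)$ and $H+z\in D$. Thus $D$ is a model. On the other hand,
the program
\[
a\para a\lollo\one,\qquad b\lollo\one,\qquad b\para b\lollo a\with b
\]
has semantics $\{2a,b\}$. The downward closure of this set contains $a$ and $b$
but not $2b$, so it is not a model.

$ii)$ Let $J\in\rho$ be infinite. In an infinite strictly increasing chain of
finite subsets of $J\setminus\{\eps\}$, two members have the same closure. So
there are a finite set $I\subseteq J\setminus\{\eps\}$ and a nonempty fact
$B\in\rho(I)\setminus I$. Given any nonempty fact $H$, let $P$ contain
$x\lollo\one$ for each $x\in I$, together with the clause whose head is $H$ and
whose body is the conjunction of all facts in $I\cup\{B\}$. No translate of
$I\cup\{B\}$ is contained in $I$, by cardinality. Hence $F(P)=I$. As $\rho(I)$ is a
model of $P$ and contains $I\cup\{B\}$, we get $H\in\rho(I)\subseteq J$.
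\end{proof}

In particular, once there are two atoms, no finite domain that is complete for
\LOone{} contains the disjunctive interpretation $\up\{a\}$. Both statements
about $\one$ in the abstract are meant for $n\geq2$.

\section{Related Works}
\label{sec:related}

The closest work is \citet{BDM02}, from which we take the operator $T_P$, the
abstraction $\alpha$ and the question answered by Corollary~\ref{cor:dlp}. Their
completeness proof repeats a derivation on many copies of a goal, and is
specific to $\alpha$. Theorem~\ref{thm:char} instead compares the corners of a
model with those of its abstraction, and applies to every closure operator.

\citet{GRS00} construct the least fully complete refinement of a domain for
continuous operators. They also show that a least fixpoint-complete refinement
need not exist. In our setting one always exists, because the erasure property
is preserved by intersections of domains. \citet{Ran20} relates fixpoint
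completeness for a given system to the existence of abstract inductive
invariants. \citet{GLR15} study the class of programs of a Turing-complete
language for which a given abstraction is complete, and \citet{CG26} extend this
study to local completeness. We borrow from \citet{GLR15} the idea of fixing the
abstraction and letting the program vary.

Vectors with $\omega$ entries go back to \citet{KM69}, and \citet{LS21} use them
to analyze the backward coverability algorithm. In commutative algebra,
interpretations are monomial ideals, corners correspond to irreducible
components, and $\alpha$ is the radical \citep{MS05}. Bounds of the form
$h^{2^{\Theta(k)}}$ for \emph{concrete} coverability are due to \citet{Lip76} and
\citet{KMSSW23}. \citet{SS24} obtain the upper bound for the backward algorithm,
and note that it extends to alternating systems. We claim no improvement of
these estimates. Our contribution is that they govern every complete
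abstraction through its rank.

Finally, \citet{GRV06} decide coverability by refining an abstract domain for
the instance at hand, and \citet{GLS16} use sign analysis to prune an exact
backward search. Our lower bounds do not constrain these methods, since they
concern a domain chosen before the program.

\section{Conclusions and Future Work}
\label{sec:concl}

We have characterized the abstractions that are complete for all propositional
LO programs over a fixed signature. DLP is one of them, and translations are
its only complete finite improvement. A complete abstraction that goes beyond
translations has rank at least two, and inherits the worst-case cost of concrete
evaluation on that many atoms. We mention two questions that remain.

\smallskip\noindent
\emph{Bounded weights.} Our lower bounds use clauses of unbounded weight, as they
must, since a fixed signature has only finitely many operators $T_P$ of each
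weight. It would be useful to know how large a refinement of a given domain must
be in order to be complete for the programs of weight at most $h$.

\smallskip\noindent
\emph{First-order programs.} Our proofs rely on the shape of corners in
$\Nat^\Sigma$. We do not know whether completeness for programs without $\with$
implies completeness for all programs in first-order fragments of LO.

\end{document}
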